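# Multi-Instance Kernels and a Second Quantifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernels for multi-instance problems are often seen as a first step towards kernels for relational data. This paper examines the next step: sets of bags that are positive if every bag contains a positive instance. Suppose that instances are separated with geometric margin $\gamma$ and that sets have at most $m$ elements. The multi-instance kernel then separates ordinary bags with margin $m^{-O(1/\sqrt\gamma)}$. We show that this guarantee does not survive nesting. For every $\delta>0$, all small enough $\gamma$, and all $m$ above a polynomial in $1/\gamma$ depending on $\delta$, there is a problem on which every kernel has margin at most $m^{-1/\gamma^{2-\delta}}$ for some target concept. The exponent 2 is optimal. The proof also yields non-explicit polynomial-size circuits of depth three on $N$ variables with threshold degree at least $N^{1-\delta}$, and others with discrepancy at most $2^{-N^{1-\delta}}$.

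## 1. Introduction

In a multi-instance (MI) problem an example is a bag of instances, and it is positive if one of its instances is. Gärtner, Flach, Kowalczyk and Smola (2002) proved that summing a suitable power of an instance kernel separates such bags whenever the instances are separable. An exponent logarithmic in the bag size is enough. They presented this as progress towards relational learning, citing the view that MI problems already contain most of its difficulty.

We ask how far their result extends in that direction. An MI concept has one quantifier. The simplest concepts with two are defined on bags of bags: a mixture might be active if each of its molecules has a conformation that binds. Set kernels can be nested to handle such data, and on a finite domain some kernel always separates it. The question is what margin can be guaranteed.

Our main result is that the second quantifier is almost as costly as an arbitrary rule for combining instance labels. Write the best guaranteed margin as $m^{-1/\gamma^{\alpha}}$, for small instance margin $\gamma$. Up to vanishing terms, known techniques give $\alpha\le 1/2$ for one quantifier and $\alpha\le2$ for any fixed rule. We prove $\alpha\ge2-\delta$ for two quantifiers, as soon as $m$ exceeds a polynomial in $1/\gamma$ that depends on $\delta$. The bound holds for every kernel that is fixed before the target concept is chosen.

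The proof needs a stronger lower bound for Boolean circuits than was available. For polynomial-size circuits of depth three, the best bounds we know of on threshold degree and on the logarithm of inverse discrepancy are about $\sqrt N$ (Bun & Thaler, 2018; 2019; Sherstov & Wu, 2019). We obtain $N^{1-\delta}$ for both, by a probabilistic construction.

Section 2 defines the setting. Section 3 reviews the margins that known techniques achieve, and earlier lower bounds. Section 4 contains the main construction, and Section 5 turns it into a nested MI problem. Section 6 gives the consequences for circuits, and Section 7 concludes.

## 2. The Nested Multi-Instance Setting

A *problem with instance margin $\gamma$* consists of a finite set $\mathcal X$ in the unit ball of a Euclidean space and a finite set $\mathcal W$ of unit vectors, such that $|\langle w,x\rangle|\ge\gamma$ for all $w\in\mathcal W$ and $x\in\mathcal X$. The instance $x$ is positive for the concept $w$ if $\langle w,x\rangle>0$. The space may be the feature space of any instance kernel. Unlike the parameter $\epsilon$ of Gärtner et al. (2002), $\gamma$ accounts for the length of the weight vector.

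Fix $m\ge2$. A *bag* is a nonempty set of at most $m$ instances. A *nested bag* is a nonempty set of at most $m$ bags.

**Definition 2.1** *The nested MI concept of $w$ gives a nested bag $Z$ the label $y_w(Z)=+1$ if*
$$\forall X\in Z\ \ \exists x\in X:\ \langle w,x\rangle>0,$$
*and the label $-1$ otherwise.*

Negating $w$ and the label exchanges the two quantifiers, so our results apply equally to $\exists\forall$ concepts.

**Definition 2.2** *A kernel whose feature map satisfies $\|\Phi(Z)\|\le1$ has margin $\mu$ on a problem if, for each $w\in\mathcal W$, there is a vector $u_w$ of norm at most 1 with*
$$y_w(Z)\,\langle u_w,\Phi(Z)\rangle\ge\mu\qquad\text{for all }Z.$$
*We write $\mu(m,\gamma)$ for the infimum, over problems with instance margin $\gamma$, of the supremum of the margins of all kernels on nested bags.*

Margins on ordinary bags are defined in the same way. The kernel may depend on $\mathcal X$, $\mathcal W$ and $m$, and it need not be efficiently computable. The definition therefore covers all normalizations and all weightings of instances that do not depend on the target. Allowing an offset changes the best margin by a factor of at most two, as one sees by passing to $(\Phi,1)/\sqrt2$.

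Kernels for nested sets are part of the framework of Gärtner, Lloyd and Flach (2004), and Tibo et al. (2020) study neural networks for bags of bags. For ordinary bags, Sabato and Tishby (2012) bound the sample complexity, and Doran and Ray (2014) analyze which support vector formulations are faithful to the MI assumption. Gaudel et al. (2007) give empirical evidence of the limits of MI kernels on relational problems.

## 3. Kernels on Bags and Nested Bags

The two propositions in this section use known ideas. We prove them to fix the scale against which the lower bound is measured.

### 3.1 The MI Kernel

The kernel of Gärtner et al. (2002) is $k_{\rm MI}(X,Y)=\sum_{x\in X,y\in Y}k_I(x,y)^p$. Its margin can be bounded with Chebyshev polynomials, which Klivans and Servedio (2008) used for intersections of halfspaces.

**Proposition 3.1** *Let $k_I(x,y)=(1+\langle x,y\rangle)/2$ and $p=\lceil\ln(8m)/\sqrt\gamma\rceil$. On ordinary bags, $k_{\rm MI}/m^2$ has margin $12^{-p}/m=m^{-O(1/\sqrt\gamma)}$.*

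**Proof:** Let $g(t)=T_p(1+2t)-2$, where $T_p$ is the Chebyshev polynomial. On $[-1,0]$ we have $-3\le g\le-1$. For $t\ge\gamma$ we have $g(t)\ge\frac12(1+2\sqrt\gamma)^p-2\ge3m$. Hence $\sum_{x\in X}g(\langle w,x\rangle)$ has the correct sign and absolute value at least 1.

The coefficients of $T_p(1+2t)$ are nonnegative and sum to $T_p(3)\le6^p$. Each function $\langle w,x\rangle^j$ with $j\le p$ has norm at most $2^{p/2}$ in the feature space of $k_I^p$. The weight vector therefore has norm at most $m2^{p/2}(6^p+2)\le m12^p$. $\square$

### 3.2 Averaging over Concepts

Another kernel compares two examples by how often a random concept gives them the same label, much as the box-counting kernel of Tao et al. (2004) does. Its margin follows from the shifted Gaussian used in PAC-Bayes bounds (Langford & Shawe-Taylor, 2002).

**Proposition 3.2** *Suppose that each example contains at most $M$ instances, and that its label is a fixed function of the example and of the labels of these instances. Then some kernel has margin $\frac12(4M)^{-1/\gamma^2}$.*

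**Proof:** Let $v$ be a standard Gaussian vector, and let $\Phi(Z)$ be the function $v\mapsto y_v(Z)$, a unit vector in $L^2$. Put $\lambda^2=2\ln(4M)/\gamma^2$ and $u(v)=\exp(\lambda\langle w,v\rangle-\lambda^2/2)$. Then $\|u\|=(4M)^{1/\gamma^2}$, and $\langle u,\Phi(Z)\rangle$ is the mean of $y_v(Z)$ for $v\sim N(\lambda w,I)$. Such a $v$ mislabels a given instance with probability at most $e^{-\lambda^2\gamma^2/2}=1/(4M)$. So $y_w(Z)\langle u,\Phi(Z)\rangle\ge1/2$. $\square$

### 3.3 Lower Bounds from Circuits

The *threshold degree* of a Boolean function is the least degree of a real polynomial that is positive on its true inputs and negative on its false inputs. The pattern matrix method (Sherstov, 2011) converts large threshold degree into small margin. Nested MI concepts will correspond to AND-OR-AND circuits with small bottom gates, each bottom gate becoming an instance.

For polynomial-size circuits of depth two on $N$ variables, the largest threshold degree is $N^{1/3}$ up to a logarithm (Minsky & Papert, 1969; Klivans & Servedio, 2004). For depth three, Sherstov (2015) proved $\Omega(N^{3/7})$. Bun and Thaler (2018) obtained margin $\exp(-N^{1/2-\delta})$ and raised the possibility that depth three already attains essentially maximal complexity. Threshold degree $\tilde\Omega(\sqrt N)$ followed (Bun & Thaler, 2019; Sherstov & Wu, 2019). These last two papers reach the exponent $1-\delta$, for discrepancy and threshold degree respectively, at a depth that grows as $\delta\to0$.

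The closest earlier work is that of Sherstov (2022). He shows that constant-width DNF formulas can have *bounded-error* approximate degree $N^{1-\delta}$. Like him, we follow the recursive scheme of Bun and Thaler (2017), and we represent symbols by pseudorandom sets of constant size so that the depth does not grow. A constant or inverse-polynomial error probability, however, does not give an exponentially small margin. The encoding below differs in that the number of decoding errors is bounded with probability one.

## 4. Hiding a Label in a Word

Two distributions on $\Sigma^n$ *agree to order $d$* if they have the same marginal on every set of fewer than $d$ positions. This is the bounded indistinguishability of Bogdanov et al. (2016). We construct two distributions that agree to order $n^{1-\delta}$ and are distinguished without error by a small $\forall\exists$ formula. We write $S(\xi)$ for the set of symbols occurring in a word $\xi$.

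### 4.1 Three Ingredients

The first ingredient splits a symbol into shares. A few shares reveal nothing, and a pool of shares cannot be assembled into many different symbols. The *shares* of $s\in\mathbb Z_q^W$ are the $W$ pairs $(j,s_j)$.

**Lemma 4.1** *Fix an integer $r\ge1$ and let $W=6r+14$. For all large $q$ and every alphabet with $|\Sigma|\le\sqrt q$, there are pairwise disjoint sets $\mathcal F_\sigma\subseteq\mathbb Z_q^W$, $\sigma\in\Sigma$, such that:*

*(i) each $\mathcal F_\sigma$ carries a distribution $Q_\sigma$ under which any $r$ coordinates are jointly uniform;*

*(ii) for every $E\subseteq[W]\times\mathbb Z_q$, at most $|E|$ symbols $\sigma$ have a member of $\mathcal F_\sigma$ with all its shares in $E$.*

**Proof:** Put $M=q^{r+1}$, and let each $\mathcal F_\sigma$ consist of $M^3$ independent uniform samples. There are at most $q^{3r+4}$ samples in total. Two of them coincide with probability at most $q^{6r+8-W}=o(1)$.

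For (i), let $V$ be the real span of the functions that depend on at most $r$ coordinates. Its members are combinations of at most $\binom Wr q^r\le M$ characters. Hence $\dim V\le M$ and $\|f\|_\infty\le M\,\mathbb E|f|$ for $f\in V$. A nonzero $f\in V$ with mean zero is therefore negative on at least a fraction $1/(2M)$ of the points.

We use the $\varepsilon$-net theorem (Blumer et al., 1989). For a set family of VC dimension at most $M$, the probability that $L\ge\max(M,8/\varepsilon)$ independent samples miss some member of measure above $\varepsilon$ is at most $2(2eL/M)^M2^{-\varepsilon L/2}$. Apply this to the sets $\{f<0\}$, $f\in V$, with $L=M^3$ and $\varepsilon=1/(3M)$, and take a union bound over $\sigma$. With probability $1-o(1)$, no $f\in V$ with mean zero is positive throughout any $\mathcal F_\sigma$. By the separating hyperplane theorem, the functional $f\mapsto\mathbb Ef$ on $V$ is then a convex combination of evaluations at points of $\mathcal F_\sigma$. Its coefficients define $Q_\sigma$.

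If (ii) fails, then for some $1\le L\le\sqrt q$ there are $L$ samples whose shares all lie in one set of size $L$. The probability of this is at most
$$\sum_{1\le L\le\sqrt q}(q^{3r+4})^L\,(Wq)^L\,(L/q)^{WL}\le\sum_{L\ge1}q^{(3r+6-W/2)L}=o(1).\qquad\square$$

The second ingredient is a channel that rarely alters a symbol and also outputs a multiplicity. Once outcomes are weighted by a high power of the multiplicity, the output symbol no longer depends on the input. The use of squares is familiar from dual polynomials for OR (Špalek, 2008).

**Lemma 4.2** *Let $b\ge2$ and $r\ge1$ be integers, and let $|\Sigma|\ge2$. There is a channel mapping $\sigma\in\Sigma$ to a random pair $(\rho,t)\in\Sigma\times\{1,\dots,1+b^3\}$ such that:*

*(i) the law of $t$ does not depend on $\sigma$, and $0<\Pr[t>1]\le4|\Sigma|b^{-r}$;*

*(ii) $t=1$ implies $\rho=\sigma$;*

*(iii) for integers $r\le e<b$ and all $\tau\in\Sigma$, the number $\mathbb E[t^e\,1_{\rho=\tau}]$ does not depend on $\sigma$.*

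**Proof:** For $0\le l\le b$ put $t_l=1+bl^2$. Put $\beta_0=1$ and $\beta_l=2\binom{2b}{b+l}/\binom{2b}b\le2$ for $l\ge1$. If $P$ is a polynomial of degree less than $b$, the $2b$-th finite difference of $P(x^2)$ vanishes. This gives
$$\sum_{l\text{ even}}\beta_lP(l^2)=\sum_{l\text{ odd}}\beta_lP(l^2).\tag{1}$$

The channel outputs $(\sigma,t_l)$ with $l$ even, or $(\rho,t_l)$ with $l$ odd and $\rho\ne\sigma$. Each such pair has probability $\beta_lt_l^{-r}/H$. The normalizer $H$ does not depend on $\sigma$, and $H\ge1$ because of the term $l=0$.

Property (ii) is immediate. Property (i) follows from $\sum_{l\ge1}2(bl^2)^{-r}\le4b^{-r}$. For (iii), take $P(x)=(1+bx)^{e-r}$. Then $H\,\mathbb E[t^e1_{\rho=\tau}]$ is the left side of (1) if $\tau=\sigma$, and the right side otherwise. $\square$

The third ingredient is truncated inclusion-exclusion. It caps the number of rare events without changing their low-order statistics.

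**Lemma 4.3** *Let $D\le n$ and $0\le\pi\le1/n$. There is a random set $I\subseteq[n]$, always of size at most $D$, such that any $D$ of the events $i\in I$ are independent and each has probability $\pi$.*

**Proof:** For $|J|\le D$ set
$$\Pr[I=J]=\sum_{K\supseteq J,\ |K|\le D}(-1)^{|K\setminus J|}\pi^{|K|}=\pi^{|J|}\sum_{j=0}^{D-|J|}\binom{n-|J|}{j}(-\pi)^j.$$
The terms of the last sum alternate in sign and do not increase in size, so the sum is nonnegative. For $|U|\le D$, summing over $J\supseteq U$ cancels every term except $K=U$, which leaves $\pi^{|U|}$. The case $U=\emptyset$ shows that we have a distribution. The other cases give the independence. $\square$

### 4.2 One Round of Encoding

The next lemma multiplies the order of agreement by $b$, while the length grows only by a constant factor. Call a map $f$ from sets to sets *$W$-local* if it is monotone and every $\sigma\in f(B)$ lies in $f(B_0)$ for some $B_0\subseteq B$ with $|B_0|\le W$. The composition of a $W$-local map and a $W'$-local map is $WW'$-local.

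**Lemma 4.4** *For every integer $a\ge1$ there is a $W$ such that the following holds for all large integers $b$. Let $2\le|\Sigma|\le b^a$ and $b^3D\le n\le b^a$. There are an alphabet $\Sigma'$ with $2\le|\Sigma'|\le b^{3a+1}$, a random map $\mathrm{Enc}:\Sigma^n\to(\Sigma')^{2Wn}$, and a $W$-local map $\mathrm{Dec}:2^{\Sigma'}\to2^\Sigma$ such that:*

*(i) if $P_0,P_1$ agree to order $d$ and $db\le D$, then their images under $\mathrm{Enc}$ agree to order $db$;*

*(ii) for every $\xi$, every possible value $\xi'$ of $\mathrm{Enc}(\xi)$, and every $B\subseteq\Sigma'$,*
$$|\mathrm{Dec}(B)\,\triangle\,S(\xi)|\le2D+(W+2)\,|B\,\triangle\,S(\xi')|.$$

**Proof:** Use Lemmas 4.1 and 4.2 with $r=2a+2$ and $q=b^{2a}$. Then $\pi=\Pr[t>1]\le b^{-a}\le1/n$. Let
$$\Sigma'=([n]\times[W]\times\mathbb Z_q)\cup\{*\}.$$
A word $\xi$ is encoded in three steps.

1. Draw $I$ from Lemma 4.3. For $i\notin I$ set $(\rho_i,t_i)=(\xi_i,1)$. For each $i\in I$, independently, draw $(\rho_i,t_i)$ from the channel with input $\xi_i$, conditioned on $t>1$.
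2. Draw $s^i\sim Q_{\rho_i}$ independently for all $i$.
3. Take $t_i$ copies of $(i,j,s^i_j)$ for every $i\in[n]$ and $j\in[W]$. Pad with $*$ to length $2Wn$, and permute uniformly at random.

The padding is always possible, since $W\sum_it_i\le W(n+Db^3)\le2Wn$. Given $\xi$, any $D$ of the triples $(\rho_i,t_i,s^i)$ are independent, and each pair $(\rho_i,t_i)$ has the law of the unconditioned channel.

To prove (i), we pass to symbol counts, as in Ambainis (2005). Let $c_y$ be the number of occurrences of $y$ in the output. Prescribe the symbols at $k<db$ output positions, with $y$ prescribed $k_y$ times. Given the counts, this event has probability
$$\frac{\prod_y(c_y)_{k_y}}{(2Wn)_k},$$
where $(\cdot)_k$ is the falling factorial. The count $c_*$ is an affine function of the other counts. So this probability is a polynomial of degree at most $k$ in the variables
$$c_{(i,j,v)}=t_i\,1[s^i_j=v].$$

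Consider one monomial, and group its variables by the index $i$. There are at most $k\le D$ groups, so its expectation given $\xi$ is the product of the expectations of the groups. A group of degree $e$ has the form $t_i^ef(s^i)$, where $f$ depends on at most $e$ coordinates.

- If $e\le r$, the mean of $f$ is the same under every $Q_\tau$. The expectation of the group is this mean times $\mathbb E\,t_i^e$, which does not depend on $\xi_i$.
- If $r<e<b$, the expectation is $\sum_\tau\mathbb E[t_i^e1_{\rho_i=\tau}]\,\mathbb E_{Q_\tau}f$. By Lemma 4.2(iii), this does not depend on $\xi_i$ either.

Fewer than $d$ groups have degree at least $b$. The conditional expectation of the monomial is thus a function of fewer than $d$ positions of $\xi$, and it has the same mean under $P_0$ and $P_1$. This proves (i).

For the decoder, let $\Delta_i(B)$ be the set of $\sigma$ for which some $s\in\mathcal F_\sigma$ satisfies $(i,j,s_j)\in B$ for all $j$. Put $\mathrm{Dec}(B)=\bigcup_i\Delta_i(B)$. This map is $W$-local.

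Let $e_i$ be the number of elements of $B\triangle S(\xi')$ with first coordinate $i$. If $e_i=0$, then $\Delta_i(B)=\{\rho_i\}$, because the sets $\mathcal F_\sigma$ are disjoint. If $e_i\ge1$, Lemma 4.1(ii) gives $|\Delta_i(B)|\le W+e_i$. In both cases
$$|\Delta_i(B)\triangle\{\rho_i\}|\le(W+2)e_i.$$
Finally, the word $\rho=(\rho_i)$ differs from $\xi$ in at most $D$ positions, so $|S(\rho)\triangle S(\xi)|\le2D$. Adding these bounds proves (ii). $\square$

### 4.3 Repeated Encoding

A *term* prescribes the symbols at some positions of a word. A *clause* is a nonempty disjunction of terms. An *$(s,c)$-formula* is a conjunction of at most $s$ clauses, each having at most $s$ terms, where every term involves at most $c$ positions.

**Proposition 4.5** *For every integer $h\ge1$ there are integers $c,c'$ such that the following holds for all large integers $b$. There are an alphabet with $|\Sigma|\le b^{c'}$, a length $n\le c'b^{h+3}$, distributions $P_0,P_1$ on $\Sigma^n$ that agree to order $b^h$, and a $(b^{c'},c)$-formula that is false on the support of $P_0$ and true on the support of $P_1$.*

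**Proof:** Put $D=b^h$ and $n_0=b^{h+3}$. Over the alphabet $\{0,\dots,n_0\}$, start with the point masses at the words $(0,\dots,0)$ and $(1,2,\dots,n_0)$ of length $n_0$. They trivially agree to order 1.

Apply Lemma 4.4 $h$ times with this $D$, beginning with $a=h+4$ and replacing $a$ by $3a+1$ after each round. The resulting $P_0,P_1$ agree to order $b^h$. Their length is $O(n_0)$ and their alphabet has size $b^{O(1)}$. Here and below, constants depend only on $h$.

The composition of the $h$ decoders is $O(1)$-local. Apply it to $S(\xi)$, intersect the result with $[n_0]$, and call this set $B(\xi)$. Iterating Lemma 4.4(ii) gives a constant $C$ with
$$\begin{aligned}|B(\xi)|&\le CD&&\text{on the support of }P_0,\\ |[n_0]\setminus B(\xi)|&\le CD&&\text{on the support of }P_1.\end{aligned}\tag{2}$$

It remains to distinguish these cases with two quantifiers. We use the device of Goldreich and Zuckerman (1997). Let $g=2h+7$, and fill an $n_0\times n_0$ array with independent uniform tuples from $[n_0]^{2g}$. Say that $U\subseteq[n_0]$ *covers* a tuple if it contains at least $g$ of its entries, counted with multiplicity.

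A fixed $U$ with $|U|\le CD$ covers a tuple with probability at most $(4C/b^3)^g\le b^{-g}$. The probability that some such $U$ covers at least $n_0$ tuples is therefore at most
$$2^{n_0}\,(n_0^2)^{n_0}\,b^{-gn_0}=(2/b)^{n_0}<1.$$
Fix an array for which this does not happen, and consider the statement

*every row contains a tuple covered by $B(\xi)$.*

By (2), on the support of $P_0$ the set $B(\xi)$ covers fewer than $n_0$ tuples, so the statement is false. On the support of $P_1$ its complement covers fewer than $n_0$ tuples. Every other tuple is covered by $B(\xi)$, so the statement is true.

The condition on one row is a monotone property of $S(\xi)$. By locality, whenever it holds, it already holds for a subset of $S(\xi)$ of size at most some constant $c$. It is therefore the disjunction of all terms on at most $c$ positions whose set of symbols has the property. There are at most $(n|\Sigma|+1)^c=b^{O(1)}$ such terms. $\square$

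## 5. Separating Nested MI Problems

We now turn clauses into bags and terms into instances. The Fourier estimate in the proof is Sherstov's (2011) pattern matrix argument over a larger alphabet.

**Lemma 5.1** *Let $P_0,P_1$ on $\Sigma^n$ agree to order $d$. Let $F$ be an $(s,c)$-formula that is false on the support of $P_0$ and true on that of $P_1$. For every integer $R\ge2$ there is a problem with instance margin*
$$\frac1{2(c+1)\sqrt{n+1}}$$
*on which, for $m\ge sR^c$, every kernel on nested bags has margin at most $R^{-d/2}$.*

**Proof:** Identify $\Sigma$ with a cyclic group. For each $A\subseteq[n]\times[R]\times\Sigma$ with $|A|\le c$, take the instance
$$x_A=\frac{(1_A,\ \tfrac12-|A|)}{c+1}.$$
Its squared norm is $(|A|^2+\frac14)/(c+1)^2\le1$. For $j\in[R]^n$ and $a\in\Sigma^n$, let $C_{j,a}=\{(i,j_i,a_i):i\in[n]\}$, and take the concept
$$w_{j,a}=\frac{(1_{C_{j,a}},\ 1)}{\sqrt{n+1}}.$$
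The numerator of $\langle w_{j,a},x_A\rangle$ is $|A\cap C_{j,a}|-|A|+\frac12$. It equals $\frac12$ if $A\subseteq C_{j,a}$ and is at most $-\frac12$ otherwise. This gives the instance margin.

For each table $T\in\Sigma^{n\times R}$, form a nested bag $Z_T$ with one bag per clause of $F$. A term prescribing $\xi_i=\sigma_i$ for $i\in J$ contributes to its clause's bag the instances $x_A$ with
$$A=\{(i,l_i,\sigma_i-T_{i,l_i}):i\in J\},\qquad l\in[R]^J.$$
All sizes are at most $sR^c$. Write $T_j=(T_{i,j_i})_{i\in[n]}$. One of these instances is positive for $w_{j,a}$ exactly when the word $a+T_j$ satisfies the term. Hence $Z_T$ is positive for $w_{j,a}$ exactly when $F(a+T_j)$ is true.

Let $u_{j,a}$ and $\Phi_T$ be any vectors of norm at most 1. With $j$ and $T$ uniform, define
$$G(\xi)=\mathbb E_{j,T}\,\langle u_{j,\xi-T_j},\Phi_T\rangle.$$
We claim that
$$\tfrac12\,\bigl|\mathbb E_{P_1}G-\mathbb E_{P_0}G\bigr|\le R^{-d/2}.\tag{3}$$

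Expand $u_{j,a}=\sum_\chi\hat u_j(\chi)\chi(a)$ in the characters of $\Sigma^n$, and put $\hat\Phi(\chi,j)=\mathbb E_T[\overline{\chi(T_j)}\,\Phi_T]$. With the inner product extended bilinearly,
$$G(\xi)=\sum_\chi\chi(\xi)\,\mathbb E_j\langle\hat u_j(\chi),\hat\Phi(\chi,j)\rangle.$$
Let $|\chi|$ be the number of positions on which $\chi$ depends. The terms with $|\chi|<d$ have equal means under $P_0$ and $P_1$.

For the remaining terms, note that $\hat\Phi(\chi,j)$ is the Fourier coefficient of $T\mapsto\Phi_T$ at the character $T\mapsto\chi(T_j)$. That character determines $\chi$ and $|\chi|$ coordinates of $j$. Parseval's identity therefore gives
$$\mathbb E_j\sum_{|\chi|\ge d}\|\hat\Phi(\chi,j)\|^2\le R^{-d},\qquad\mathbb E_j\sum_\chi\|\hat u_j(\chi)\|^2\le1.$$
By Cauchy-Schwarz, the terms with $|\chi|\ge d$ contribute at most $R^{-d/2}$ in absolute value at every $\xi$. This proves (3).

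Now suppose that a kernel has margin $\mu$. Take $\Phi_T=\Phi(Z_T)$, and let $u_{j,a}$ be its weight vector for $w_{j,a}$. Then $G\ge\mu$ on the support of $P_1$ and $G\le-\mu$ on the support of $P_0$. So (3) gives $\mu\le R^{-d/2}$. $\square$

If exponentially large bags are allowed, the lemma alone settles the question.

**Example 5.1** *Let $P_0,P_1$ be uniform on the binary words of even and odd parity. They agree to order $n$, and the conjunctive normal form of parity is a $(2^{n-1},1)$-formula. For $\gamma\le1/8$ and $m\ge2^{1/\gamma^2}$, take $n=\lfloor1/(16\gamma^2)\rfloor-1$ and $R=\lfloor m/2^{n-1}\rfloor\ge\sqrt m$. Then $\mu(m,\gamma)\le m^{-n/4}$. With Proposition 3.2, we get $\mu(m,\gamma)=m^{-\Theta(1/\gamma^2)}$ in this range.*

Section 4 reduces the required bag size from exponential to polynomial, at an arbitrarily small loss in the exponent.

**Theorem 5.2** *For every $\delta>0$ there are $C,\gamma_0>0$ such that, for all $0<\gamma\le\gamma_0$ and $m\ge\gamma^{-C}$,*
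$$\tfrac12\,(2m)^{-2/\gamma^2}\ \le\ \mu(m,\gamma)\ \le\ m^{-1/\gamma^{2-\delta}}.$$

**Proof:** The left inequality is Proposition 3.2 with $M=m^2$.

For the right one, choose $h$ with $2h/(h+3)>2-\delta$, and take $c,c'$ from Proposition 4.5. Let $b$ be the largest integer with
$$2(c+1)\sqrt{c'b^{h+3}+1}\le1/\gamma.$$
Then $b\le1/\gamma$ and $d=b^h=\Theta(\gamma^{-2h/(h+3)})$. Set $C=2c'$, so that $s=b^{c'}\le\sqrt m$, and let $R=\lfloor m^{1/(2c)}\rfloor$. We have $sR^c\le m$, and $R\ge m^{1/(4c)}\ge2$ when $\gamma$ is small.

Lemma 5.1 gives a problem with instance margin at least $\gamma$ on which every kernel has margin at most $m^{-d/(8c)}$. For small $\gamma$ we have $d/(8c)\ge\gamma^{-(2-\delta)}$. $\square$

The difficulty comes from the nesting and not from the instances.

**Example 5.2** *In the problem just constructed, each concept has at most $(n+1)^c=\gamma^{-O(1)}$ positive instances. On ordinary bags, consider the kernel $(1+|X\cap Y|/m)/2$, a shifted and scaled set kernel over the matching kernel. Counting the positive instances of a bag and subtracting $1/2$ separates the MI concept with margin $\gamma^{O(1)}/\sqrt m$. For $m=\lceil\gamma^{-C}\rceil$, nesting thus takes the best margin on this problem from $\gamma^{O(1)}$ to less than $\exp(-\gamma^{-(2-\delta)})$.*

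Soft margins do not avoid the bound. Draw a fair bit $\beta$, a word $\xi\sim P_\beta$ and uniform $j,T$, and put $a=\xi-T_j$. In (3), let each $u_{j,a}$ maximize the conditional correlation with the label given $(j,a)$. It follows that for every kernel there are a concept and a distribution on nested bags under which every weight vector $u$ has expected hinge loss at least $1-\|u\|R^{-d/2}$.

## 6. Circuits of Depth Three

The *discrepancy* of a two-party function $f$ with values $\pm1$ is the minimum, over input distributions, of the largest value of $|\mathbb E[f\,1_{A\times B}]|$ over rectangles $A\times B$.

**Theorem 6.1** *For every $\delta>0$ and all large $N$, there is an AND-OR-AND circuit on $N$ Boolean variables and their negations, of size $N^{O(1)}$ and bottom fan-in $O(\log N)$, with threshold degree at least $N^{1-\delta}$. There is also such a circuit whose discrepancy, under a suitable partition of the variables, is at most $2^{-N^{1-\delta}}$. The implied constants depend on $\delta$.*

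**Proof:** Choose $h$ with $h/(h+3)>1-\delta$, and take the formula $F$ of Proposition 4.5. Write each symbol in binary. Then $F$ becomes a circuit of the required form on $O(b^{h+3}\log b)$ variables. A polynomial of degree less than $b^h$ has the same mean under $P_0$ and $P_1$, so it cannot be negative on one support and positive on the other.

For discrepancy, take $R=2$ in Lemma 5.1. One party holds $(j,a)$, the other holds $T$, and the function is $F(a+T_j)$. Each term of $F$ now depends on $O(\log b)$ input bits. It is therefore a disjunction of $b^{O(1)}$ conjunctions, and the depth remains three. Use the distribution described at the end of Section 5. Applying (3) to the indicator functions of the two sides of a rectangle bounds the discrepancy by $2^{-b^h/2}$.

In both cases, take $b$ as large as $N$ variables allow, and leave the other variables unused. Then $b^h=\Omega((N/\log N)^{h/(h+3)})$, which exceeds $2N^{1-\delta}$ for large $N$. $\square$

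Threshold degree never exceeds $N$, and for polynomial size and depth two it is $O(N^{1/3}\log N)$ (Klivans & Servedio, 2004). Three is thus the least depth at which the exponent can approach 1.

## 7. Conclusions and Future Work

We have located a limit to the extension of MI kernels towards relational data. With one quantifier, the kernel of Gärtner et al. (2002) achieves margin $m^{-O(1/\sqrt\gamma)}$. With two, for small $\gamma$ and bags of sufficiently large polynomial size, no kernel guarantees more than $m^{-1/\gamma^{2-\delta}}$. This is nearly the margin available for an arbitrary rule. Measured by the exponent of $1/\gamma$, any constant number of further quantifiers adds nothing.

Several questions remain. The hard problems are obtained by probabilistic arguments, and the degree of the polynomial bounding their bag size grows quickly as $\delta\to0$. An explicit construction and the exact trade-off between bag size and exponent would both be of interest. Our bounds concern the margin, and they do not bound the dimension of the feature space. Finally, they do not cover kernels fitted to the labels, such as the class-dependent weighting that Gärtner et al. propose as future work. In the range of Theorem 5.2, any method with a better worst-case margin on nested bags must adapt its kernel to the target.

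## References

Ambainis, A. (2005). Polynomial degree and lower bounds in quantum complexity: Collision and element distinctness with small range. *Theory of Computing*, *1*.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, *36*.

Bogdanov, A., Ishai, Y., Viola, E., & Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. *Proceedings of CRYPTO*.

Bun, M., & Thaler, J. (2017). A nearly optimal lower bound on the approximate degree of AC⁰. *Proceedings of FOCS*.

Bun, M., & Thaler, J. (2018). Approximate degree and the complexity of depth three circuits. *Proceedings of RANDOM*. ECCC TR16-121.

Bun, M., & Thaler, J. (2019). The large-error approximate degree of AC⁰. *Proceedings of RANDOM*.

Doran, G., & Ray, S. (2014). A theoretical and empirical analysis of support vector machine methods for multiple-instance classification. *Machine Learning*, *97*.

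Gärtner, T., Flach, P. A., Kowalczyk, A., & Smola, A. J. (2002). Multi-instance kernels. *Proceedings of ICML*.

Gärtner, T., Lloyd, J. W., & Flach, P. A. (2004). Kernels and distances for structured data. *Machine Learning*, *57*.

Gaudel, R., Sebag, M., & Cornuéjols, A. (2007). A phase transition-based perspective on multiple instance kernels. *Proceedings of ILP*.

Goldreich, O., & Zuckerman, D. (1997). Another proof that BPP ⊆ PH (and more). ECCC TR97-045.

Klivans, A. R., & Servedio, R. A. (2004). Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences*, *68*.

Klivans, A. R., & Servedio, R. A. (2008). Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, *74*.

Langford, J., & Shawe-Taylor, J. (2002). PAC-Bayes & margins. *Advances in Neural Information Processing Systems*.

Minsky, M., & Papert, S. (1969). *Perceptrons*. MIT Press.

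Sabato, S., & Tishby, N. (2012). Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research*, *13*.

Sherstov, A. A. (2011). The pattern matrix method. *SIAM Journal on Computing*, *40*.

Sherstov, A. A. (2015). The power of asymmetry in constant-depth circuits. *Proceedings of FOCS*. ECCC TR15-147.

Sherstov, A. A. (2022). The approximate degree of DNF and CNF formulas. *Proceedings of STOC*.

Sherstov, A. A., & Wu, P. (2019). Near-optimal lower bounds on the threshold degree and sign-rank of AC⁰. *Proceedings of STOC*. ECCC TR19-003.

Špalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.

Tao, Q., Scott, S., Vinodchandran, N. V., & Osugi, T. T. (2004). SVM-based generalized multiple-instance learning via approximate box counting. *Proceedings of ICML*.

Tibo, A., Jaeger, M., & Frasconi, P. (2020). Learning and interpreting multi-multi-instance learning networks. *Journal of Machine Learning Research*, *21*.
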